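# THE NY GRADIENT METHOD BEYOND 3 DIMENSIONS: AN EXACT SUPERLINEAR RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NY method of Xie, Liu, Sun and Yuan repeats a cycle of two Cauchy steps and $T-2$ equal short steps. It terminates on $3$ dimensional quadratics and is known to converge $R$-linearly in general. Its exact rate is determined here for Hessians with $n\ge4$ distinct eigenvalues. For almost every initial point and all sufficiently large $T$, the gradient norm is $\exp(-(c+o(1))k^2)$, with $c$ given explicitly by $T$ and the eigenvalues. For every $T$ with $2T>n+2$, the same law holds on a set of positive measure. The iterates zigzag between the eigenspaces of the two smallest eigenvalues, while the short stepsizes become equidistributed over the reciprocals of the other eigenvalues. On these runs the method is superlinear, but asymptotically slower than cyclic steepest descent.

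## 1. Introduction

The speed of a gradient method is decided by its stepsizes. The standard model for studying them is
$$\min_{\mathbf x\in\mathbb R^N}\ f(\mathbf x)=\tfrac12\mathbf x^T\mathbf H\mathbf x+\mathbf b^T\mathbf x,$$
where $\mathbf H$ is symmetric positive definite. Let $\lambda_1<\dots<\lambda_n$ be its distinct eigenvalues and $\mathbf P_1,\dots,\mathbf P_n$ the spectral projections. With $\mathbf g_k=\nabla f(\mathbf x_k)$, the iteration is
$$\mathbf x_{k+1}=\mathbf x_k-\alpha_k\mathbf g_k,\qquad \mathbf g_{k+1}=(\mathbf I-\alpha_k\mathbf H)\mathbf g_k .$$
Exact arithmetic is assumed throughout.

The Cauchy stepsize $\alpha_k^{SD}=\mathbf g_k^T\mathbf g_k/\mathbf g_k^T\mathbf H\mathbf g_k$ gives linear convergence, with a zigzag in the eigenspaces of $\lambda_1$ and $\lambda_n$ [1]. Yuan [11] found a stepsize which, combined with Cauchy steps, terminates in $2$ dimensions. Cyclic methods that repeat it were developed in [4, 9].

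Xie, Liu, Sun and Yuan [10] extended this construction to $3$ dimensions. Their NY method with cycle length $T\ge3$ uses
$$\alpha_k=\begin{cases}\alpha_k^{SD},&\operatorname{mod}(k,T)<2,\\ \alpha_k^{NY},&\operatorname{mod}(k,T)=2,\\ \alpha_{k-1},&\text{otherwise.}\end{cases}\tag{1.1}$$
Here $1/\alpha_k^{NY}$ is the largest Ritz value of $\mathbf H$ on $\operatorname{span}\{\mathbf g_{k-2},\mathbf g_{k-1},\mathbf g_k\}$; see also [12]. They prove termination in $3$ dimensions and $R$-linear convergence in any dimension.

Superlinear convergence has been studied for other rules. Cyclic steepest descent (CSD) repeats one Cauchy stepsize $T$ times. Using a simplified model for the logarithms of the gradient components, Dai and Fletcher [2] predicted that CSD is superlinear when $2T>n$. Gu [5] proved that it then converges doubly exponentially from almost every initial point. In [6], Gu obtained doubly exponential rates for methods that use all Ritz values of a Krylov space equally often. Neither result covers (1.1).

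This paper asks what replaces the termination of the NY method once a fourth eigenvalue is present. The answer is the law
$$\lim_{k\to\infty}\|\mathbf g_k\|^{1/k^2}=\Bigg(\prod_{i=3}^n\frac{\lambda_i-\lambda_2}{\lambda_i-\lambda_1}\Bigg)^{\frac{T-2}{(n-2)T^2}} .\tag{1.2}$$
For every spectrum with $n\ge4$, it holds for almost every $\mathbf x_0$ and all sufficiently large $T$ (Theorem 3.2). For every $T$ with $2T>n+2$, it holds on a set of positive measure (Theorem 3.1). To my knowledge, no superlinear rate was previously known for this method.

The reason for (1.2) is as follows. The components belonging to $\lambda_3,\dots,\lambda_n$ become extremely small, but they do not vanish. The largest of three Ritz values therefore keeps approximating one of these eigenvalues, and never moves on to $\lambda_2$ as it does in $3$ dimensions. The first two components are left to the Cauchy steps. As a side effect, the short steps change the ratio of these two components geometrically, so that each cycle is more effective than the last. A similar drift underlies the $2$ dimensional superlinear convergence of the alternate minimization method [3].

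The logarithmic viewpoint comes from [2], and the combination of volume expansion with the Borel–Cantelli lemma comes from [5]. The proof in [5] rests on a constant Jacobian determinant, which the NY cycle does not have. Moreover, (1.2) requires the frequency with which each eigenvalue is selected. Both points are handled by estimating the volume of the initial points that produce a given sequence of selections.

Section 2 describes one cycle in logarithmic coordinates. The two theorems are proved in Section 3. Section 4 compares NY with CSD and discusses the limits of the results, and Section 5 concludes.

## 2. One Cycle in Logarithmic Coordinates

Assume $n\ge4$ and put
$$m=T-2,\qquad M=2m-1,\qquad D=n-3,$$
$$\gamma_i=\log\frac{\lambda_i-\lambda_1}{\lambda_i-\lambda_2}\quad(3\le i\le n),\qquad \gamma=\frac1{n-2}\sum_{i=3}^n\gamma_i .$$
Then $\gamma_i\ge\gamma_n>0$, and $2T>n+2$ is equivalent to $M>D$. Unless stated otherwise, the constants $C$ and those in $O(\cdot)$ depend only on the spectrum. In particular they do not depend on $m$. We write $|\cdot|$ for the maximum norm and its operator norm, and $F'$ for the Jacobian matrix of a map $F$.

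A gradient with no zero projection is represented by $u\in\mathbb R^n$, where
$$u_i=-\log\|\mathbf P_i\mathbf g\|^2,\qquad w_i=e^{-u_i}.$$
By polar coordinates in each eigenspace, null sets, sets of positive measure and open sets of vectors $u$ give sets of initial points of the same kind.

For $d\in\{1,3\}$, let $\theta_d(u)$ be the largest Ritz value on $\operatorname{span}\{\mathbf g,\dots,\mathbf H^{d-1}\mathbf g\}$. By the Cauchy–Binet formula, as in [6], it is the largest zero of
$$\chi(z)=\sum_{\#I=d}w_I\Delta_I^2\prod_{i\in I}(z-\lambda_i),\qquad w_I=\prod_{i\in I}w_i,\tag{2.1}$$
where $\Delta_I$ is the Vandermonde determinant of $(\lambda_i)_{i\in I}$. This is Heine's formula for an orthogonal polynomial. Its zeros are simple and lie in $(\lambda_1,\lambda_n)$, so $\theta_d$ is real analytic on $\mathbb R^n$.

Put $v_i(z)=-2\log|1-\lambda_i/z|$, and note that $v_i\ge-C$ on $[\lambda_1,\lambda_n]$. A Cauchy step and an NY cycle are, respectively,
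$$S(u)=u+v(\theta_1(u)),\qquad F(u)=S(S(u))+m\,v(\theta_3(u)).\tag{2.2}$$
They are defined as long as no reciprocal stepsize is an eigenvalue. We write $u^k=F^k(u)$.

Call $u$ *$h$-separated with order $\pi$* if $\pi$ is a permutation and $u_{\pi(l+1)}-u_{\pi(l)}\ge h$ for all $l<n$. At such points the maps in (2.2) are almost affine.

**Lemma 2.1.** *Let $d\in\{1,3\}$, and let $u$ be $h$-separated with order $\pi$, where $h$ exceeds a constant depending on the spectrum. Put $t=\max\{\pi(1),\dots,\pi(d)\}$ and $\bar t=\pi(d+1)$. Then $\theta_d(u)=\lambda_t+O(e^{-h})$ and*
$$v(\theta_d(u))=2(u_{\bar t}-u_t)\mathbf e_t+\beta+E(u),\qquad |E|+|E'|\le Ce^{-h}.\tag{2.3}$$
*The vector $\beta$ depends only on $d$ and $\pi(1),\dots,\pi(d+1)$, and $\beta_i=v_i(\lambda_t)$ for $i\ne t$. If $d=1$, then $\beta_t=\beta_{\bar t}$.*

*Proof.* Let $s_l=w_{\pi(l+1)}/w_{\pi(l)}\le e^{-h}$ and $I_0=\{\pi(1),\dots,\pi(d)\}$. For $I\ne I_0$, the ratio $w_I/w_{I_0}$ is a nonconstant monomial in $s$. Hence $\chi/w_{I_0}$ is a polynomial in $(z,s)$, and at $s=0$ it has the simple zeros $\lambda_i$, $i\in I_0$. Its zeros are therefore analytic in $s$ near $0$, and the largest equals $\lambda_t$ at $s=0$.

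Only sets that omit $t$ contribute to $\chi(\lambda_t)$. One of them is $I_1=(I_0\setminus\{t\})\cup\{\bar t\}$. For each of the others, $w_I/w_{I_1}$ is a nonconstant monomial in $s$. Dividing $\chi(\lambda_t)$ by the leading coefficient and by the factors belonging to the other zeros gives
$$\lambda_t-\theta_d=\frac{w_{\bar t}}{w_t}\,\eta(s).$$
Here $\eta$ is analytic near $0$, and $\eta(0)\neq0$ depends only on $I_0$ and $I_1$.

This yields (2.3) with $\beta_t=-2\log|\eta(0)/\lambda_t|$, where $E$ is an analytic function of $s$ vanishing at $0$. The bound on $E'$ follows from $\partial s_l/\partial u_i\in\{0,\pm s_l\}$. For $d=1$ we have $\eta(0)=\lambda_t-\lambda_{\bar t}$, so $\beta_t=\beta_{\bar t}$. $\square$

For $d=3$, the index $t$ is called the *target* of the cycle. It is never $1$ or $2$.

Let $S_\pi$ be the affine map obtained from $S$ by dropping $E$. Let $W(\pi,\bar\pi,h)$ be the convex set of points $u$ such that $u$ and $S_\pi(u)$ are $h$-separated with orders $\pi$ and $\bar\pi$. On this set, for large $h$, the point $S(u)$ is $(h-1)$-separated with order $\bar\pi$. Three applications of Lemma 2.1 give
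$$F=G_{\pi,\bar\pi}+E,\qquad |E|+|E'|\le Cme^{-h}\quad\text{on }W(\pi,\bar\pi,h).\tag{2.4}$$
The map $G_{\pi,\bar\pi}$ is affine in $u$, and its coefficients are polynomials in $m$ of degree at most one. Those of its linear part have integer coefficients. At $m=0$ it equals $S_{\bar\pi}\circ S_\pi$, whose determinant is $(-1)^2=1$.

We now single out the region in which the first two components dominate. Define
$$a(u)=u_2-u_1,\qquad \ell(u)=\min_{i\ge3}u_i,\qquad \operatorname{gap}(u)=\min_{3\le i<j}|u_i-u_j|,$$
$$U_h=\{u:\ |a|\ge h,\ \ \ell\ge\max(u_1,u_2)+|a|+h,\ \ \operatorname{gap}\ge h\},\qquad U_h^+=U_h\cap\{a>0\}.$$
On $U_h$, the indices $t$ and $\bar t$ for $d=3$ are those of the smallest and second smallest of $u_3,\dots,u_n$.

**Lemma 2.2.** *There is a constant $C_1$ such that, for $h\ge\log m+C_1$ and $u\in U_h$,*
$$F(u)_1=u_1+2|a(u)|+O(m),\qquad a(F(u))=a(u)+2m\gamma_t+O(me^{-h}),\tag{2.5}$$
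$$F(u)_t=u_t+2m(u_{\bar t}-u_t)+O(m),\qquad F(u)_i=u_i+O(m)\quad(i\ge3,\ i\ne t).\tag{2.6}$$
*On the part of $U_h^+$ with prescribed $(t,\bar t)$, the map $F$ is injective and $|\det F'|\ge M(1-Cme^{-h})$.*

*Proof.* Suppose $a>0$, so that $\pi=(1,2,t,\bar t,\dots)$. The map $S_\pi$ moves $u_1$ to $u_2+a+O(1)$ and the other coordinates by $O(1)$. Thus $u\in W(\pi,\bar\pi,h-C)$ with $\bar\pi=(2,1,t,\bar t,\dots)$.

By the last assertion of Lemma 2.1, each of $S_\pi$ and $S_{\bar\pi}$ replaces $a$ by exactly $-a$. The short steps add $m(v_2(\lambda_t)-v_1(\lambda_t))=2m\gamma_t$ to $a$. Now (2.5) and (2.6) follow from (2.3) and (2.4). If $a<0$, the two Cauchy steps exchange roles and the same formulas hold.

On $U_h^+$, the map $G=G_{\pi,\bar\pi}$ depends only on $(t,\bar t)$. Its linear part is
$$(u_1,u_2)\mapsto(2u_2-u_1,\ 3u_2-2u_1),\qquad u_t\mapsto 2mu_{\bar t}-Mu_t,$$
with the other coordinates fixed. Hence $|\det G'|=M$ and $|(G')^{-1}|\le5$, which gives the determinant bound.

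If two points with the same $(t,\bar t)$ have the same image, their distance is at most $Cme^{-h}<1$. They then have the same order and lie in the same convex set $W$. On that set $|(G')^{-1}E'|<1$, so the points coincide. $\square$

From now on let $h_l=\log m+C_1+\gamma_nl$. Increasing $C_1$, we may assume that
$$m\gamma_n\le a(F(u))-a(u)\le Cm\quad(u\in U_{h_0}),\qquad \prod_{l\ge0}(1-Cme^{-h_l})\ge\tfrac12,\tag{2.7}$$
where the constant in the product is that of the determinant bound.

## 3. Superlinear Convergence

Call a run of the NY method *Gaussian* if it does not terminate and has the following four properties.

- **(G1)** $\log\|\mathbf g_k\|=-(m\gamma/T^2+o(1))k^2$. This is (1.2).
- **(G2)** $\alpha_{kT}\to1/\lambda_1$ and $\alpha_{kT+1}\to1/\lambda_2$. The normalized gradients at these iterations approach the eigenspaces of $\lambda_1$ and $\lambda_2$, respectively.
- **(G3)** There are $t_k\in\{3,\dots,n\}$ with $\alpha_{kT+2}-1/\lambda_{t_k}\to0$, and each index occurs in $(t_k)$ with limiting frequency $1/(n-2)$.
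- **(G4)** For some $r>1$, we have $\|\mathbf P_i\mathbf g_{kT}\|\le\exp(-r^k)$ for all $i\ge3$ and all large $k$.

These properties are unaffected by adding or removing finitely many initial cycles.

### 3.1. Fixed cycle length

Assume $M>D$. We first encode the linear part of (2.6), which is the model of [2] for CSD with $n-2$ eigenvalues and cycle length $m$.

An *arrangement* is a bijection $\sigma:\{0,\dots,D\}\to\{3,\dots,n\}$. For $1\le j\le D$, let $\sigma j$ be the arrangement obtained by exchanging $\sigma(0)$ and $\sigma(j)$. Define $D\times D$ matrices $B_j$ by
$$(B_jy)_j=y_j/M,\qquad (B_jy)_i=y_i+y_j/M\quad(i\ne j).$$
For a word $\omega=j_0\cdots j_{k-1}$ in the letters $1,\dots,D$, put
$$c_\omega=(1,\dots,1)B_{j_0}\cdots B_{j_{k-1}},\qquad p(\omega)=\frac{M^{-k}}{\prod_ic_{\omega,i}},\qquad \rho=\Big(\frac DM\Big)^{1/D}<1.$$
Call $\omega$ *$\varepsilon$-unbalanced* if, for some $\sigma$ and some $i\in\{3,\dots,n\}$, the number of $l<k$ with $(\sigma j_0\cdots j_{l-1})(0)=i$ differs from $k/(n-2)$ by more than $\varepsilon k$.

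**Lemma 3.1.**

1. *$|c_\omega|/M\le c_{\omega,i}\le|c_\omega|\le1$ for all $\omega$ and $i$.*
2. *On the words of length $k$, $p$ is a probability distribution and $\sum_\omega p(\omega)|c_\omega|\le M\rho^k$.*
3. *For fixed $M$, $D$ and $\varepsilon>0$, the probability of the $\varepsilon$-unbalanced words of length $k$ decays exponentially in $k$.*

*Proof.* The row $cB_j$ is obtained from $c$ by replacing $c_j$ with $\sum_ic_i/M$. This number lies between $|c|/M$ and $|c|$, so part 1 follows by induction.

The same description gives
$$\frac{p(\omega j)}{p(\omega)}=\frac{c_{\omega,j}}{\sum_ic_{\omega,i}},\tag{3.1}$$
so $p$ is a probability distribution. By part 1 and Jensen's inequality,
$$\sum_\omega p(\omega)|c_\omega|\le M\sum_\omega p(\omega)\Big(\prod_ic_{\omega,i}\Big)^{1/D}\le M\Big(\sum_\omega M^{-k}\Big)^{1/D}=M\rho^k.$$
Part 3 is proved in the Appendix. $\square$

The next lemma is the main estimate. Its explicit dependence on $m$ is needed in Section 3.2.

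**Lemma 3.2.** *Let $M>D$, let $K\ge0$ be an integer, and let $m\le R_0\le R$. Let $Z$ be a measurable set of points $u$ such that*
$$|u_1|,|u_2|\le R_0,\qquad |u|\le R,\qquad u^l\in U^+_{h_l}\quad(0\le l\le K).$$
*Then the run from $u$ is Gaussian for all $u\in Z$ outside a set of volume at most*
$$Cn^Km^2R_0^3R^D\sum_{k\ge K}(k+1)^{n+1}\rho^k.\tag{3.2}$$

*Proof.* **Step 1: large gaps keep the run in $U^+_{h_k}$.** If $u^l\in U^+_{h_l}$ for all $l<k$, then (2.5) and (2.7) give
$$h_k\le a(u^k)\le CR_0(k+1),\qquad |u_1^k|\le CR_0(k+1)^2.\tag{3.3}$$
Put $\tau_k=C_2R_0(k+1)$, where $C_2$ is large and depends only on the spectrum. In particular $\tau_k\ge h_k$.

Suppose also that $u^k\in U_{h_k}^+$ and $\operatorname{gap}(u^k)\ge\tau_k$. By (2.6),
$$\ell(u^{k+1})=u^k_{\bar t}+O(m)\ge\ell(u^k)+\operatorname{gap}(u^k)-Cm.\tag{3.4}$$
In the same cycle, $\max(u_1,u_2)+|a|=u_1+2a$ grows by at most $CR_0(k+1)$. So for large $C_2$, the point $u^{k+1}$ satisfies all conditions of $U^+_{h_{k+1}}$, except possibly the one on the gap.

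For $k\ge K$, let $Z_k$ be the set of $u\in Z$ with $\operatorname{gap}(u^l)\ge\tau_l$ for $K\le l<k$. By induction, $u^l\in U^+_{h_l}$ for all $u\in Z_k$ and $l<k$. Let $Z_\infty=\bigcap_kZ_k$.

**Step 2: coding the run.** For an arrangement $\sigma$, put $y^\sigma(u)=(u_{\sigma(i)}-u_{\sigma(0)})_{i=1}^D$. Given $u\in Z_k$, we construct $\sigma_0,\dots,\sigma_k$ such that $y^l:=y^{\sigma_l}(u^l)\ge0$.

Let $\sigma_0$ list $u_3,\dots,u_n$ in increasing order. Given $\sigma_l$, let $j_l$ be the position of the smallest entry of $y^l$. The pair $(t,\bar t)$ of cycle $l$ is then $(\sigma_l(0),\sigma_l(j_l))$, and (2.6) reads
$$y^{\sigma_lj_l}(u^{l+1})=B_{j_l}^{-1}y^l+O(m).$$
All entries of $B_{j_l}^{-1}y^l$ are at least $\operatorname{gap}(u^l)$.

If the left side is nonnegative, put $\sigma_{l+1}=\sigma_lj_l$. For large $C_2$, this is always the case when $l\ge K$. Otherwise, make one further exchange, between position $0$ and the first position of a minimal entry. That entry is at least $-Cm$, so the exchange changes the vector by $O(m)$. In both cases
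$$y^l=B_{j_l}y^{l+1}+O(m).$$

Multiply this identity by $c_{j_0\cdots j_{l-1}}$, whose entries are at most $1$, and sum over $l<k$. With $\omega=j_0\cdots j_{k-1}$, we obtain $c_\omega y^k\le C(R+mk)$. Hence
$$0\le y^k_i\le CR(k+1)/c_{\omega,i}\qquad(1\le i\le D).\tag{3.5}$$
Call $(\omega,\sigma_0,\dots,\sigma_k)$ the *itinerary* of $u$. Each word belongs to at most $n!\,n^K$ itineraries.

**Step 3: the volume of an itinerary.** Consider
$$q(u)=\sum_{i\ge3}u_i-2m\,\ell(u).$$
By (2.6) and (3.4), the terms $2m(u_{\bar t}-u_t)$ cancel, so $q$ changes by only $O(m^2)$ in one cycle. Since $m\le R$,
$$|q(u^k)|\le CmR(k+1).\tag{3.6}$$

If $\ell(u)=u_{\sigma(0)}$, then
$$q(u)=\sum_iy_i^\sigma(u)-(M-D)u_{\sigma(0)}.\tag{3.7}$$
Thus $(u_1,a,y^\sigma,q)$ are linear coordinates on this region, with determinant of modulus $M-D\ge1$. In these coordinates, $F^k$ maps all points with a given itinerary into the box defined by (3.3), (3.5) and (3.6).

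The itinerary determines every pair $(t,\bar t)$. By Lemma 2.2 and (2.7), $F^k$ is therefore injective on these points, with Jacobian determinant at least $M^k/2$ in modulus. A change of variables shows that their volume is at most
$$CmR_0^2R^{D+1}(k+1)^{D+4}\,p(\omega).\tag{3.8}$$

The inequality $\operatorname{gap}(u^k)<\tau$ means that $y^k_i<\tau$ for some $i$, or $|y^k_i-y^k_j|<\tau$ for some $i\ne j$. By (3.5), these conditions occupy a fraction at most $C\tau|c_\omega|/(R(k+1))$ of the box. Sum over the itineraries and use Lemma 3.1(2) and $D+3=n$. For every $\tau>0$, this gives
$$\operatorname{vol}\{u\in Z_k:\operatorname{gap}(u^k)<\tau\}\le Cn^Km^2R_0^2R^D(k+1)^{n}\,\tau\rho^k.\tag{3.9}$$
Taking $\tau=\tau_k$ and summing over $k\ge K$ bounds the volume of $Z\setminus Z_\infty$ by (3.2).

**Step 4: almost every run in $Z_\infty$ is Gaussian.** All parameters are now fixed and $k\to\infty$. Let $t_k$ be the target at $u^k$. Since $h_k\to\infty$, Lemma 2.1 and the orders found in Lemma 2.2 give (G2) and $\alpha_{kT+2}-1/\lambda_{t_k}\to0$.

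Choose $1<r<r_1<1/\rho$. The bounds (3.9) with $\tau=r_1^k$ are summable. By the Borel–Cantelli lemma, almost every $u\in Z_\infty$ has $\operatorname{gap}(u^k)\ge r_1^k$ for all large $k$. Then (3.4) gives $\ell(u^k)\ge2r^k$ for all large $k$, which is (G4).

There is an arrangement $\sigma$ with $\sigma j_0\cdots j_{K-1}=\sigma_K$, and then $t_l=(\sigma j_0\cdots j_{l-1})(0)$ for all $l\ge K$. So if the count of some index among $t_0,\dots,t_{k-1}$ differs from $k/(n-2)$ by more than $\varepsilon k+K$, the word $\omega$ is $\varepsilon$-unbalanced. By (3.8) and Lemma 3.1(3), the volumes of these events are summable in $k$. The Borel–Cantelli lemma, applied for each rational $\varepsilon>0$, proves (G3) almost everywhere in $Z_\infty$.

For such a run, (2.5) gives
$$a(u^k)=2m\sum_{l<k}\gamma_{t_l}+o(k)=(2m\gamma+o(1))k,$$
$$u_1^k=2\sum_{l<k}a(u^l)+o(k^2)=(2m\gamma+o(1))k^2.$$
Since $\|\mathbf g_{kT}\|^2=(1+o(1))e^{-u_1^k}$, we get $\log\|\mathbf g_{kT}\|=-(m\gamma+o(1))k^2$.

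Finally, each step multiplies the gradient norm by at most $\kappa=\lambda_n/\lambda_1$. Therefore
$$\kappa^{-T}\|\mathbf g_{(k+1)T}\|\le\|\mathbf g_{kT+i}\|\le\kappa^T\|\mathbf g_{kT}\|\qquad(0\le i\le T),$$
and (G1) follows. $\square$

**Theorem 3.1.** *Let $\mathbf H$ have $n\ge4$ distinct eigenvalues, and let $2T>n+2$. The NY run is Gaussian for all initial points in a set of positive Lebesgue measure. If $n=4$, this set can be chosen open.*

*Proof.* Apply Lemma 3.2 with $K=0$, $R_0=m+h_0+2$ and
$$Z=\{u:\ 0\le u_1\le1,\ \ h_0\le a\le h_0+1,\ \ R/2\le u_i\le R\ (i\ge3),\ \ \operatorname{gap}\ge h_0\}.$$
Keep $m$ fixed and let $R\to\infty$, allowing the constants to depend on $m$. For large $R$, the set $Z$ lies in $U^+_{h_0}$ and has volume $(R/2)^{D+1}-O(R^D)$. The bound (3.2) is $O(R^D)$. Hence the runs are Gaussian on a fraction $1-O(1/R)$ of $Z$.

If $n=4$, then $M\ge3$, and (2.6) gives $\operatorname{gap}(u^{k+1})\ge M\operatorname{gap}(u^k)-Cm$. For $u\in Z$ with $\operatorname{gap}(u)\ge\tau_0$, the gap therefore at least doubles in every cycle. Thus $u\in Z_\infty$, and the target alternates between $3$ and $4$. Step 4 now applies without an exceptional set. For large $R$, these points form a set with nonempty interior. $\square$

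### 3.2. Long cycles

The sets in Theorem 3.1 consist of gradients whose components have very different sizes. A long cycle produces such gradients by itself. The next lemma shows that the number of cycles needed does not depend on $m$.

**Lemma 3.3.** *For almost every $u^*\in\mathbb R^n$ there is an integer $L\ge1$ with the following property. For every $K\ge0$ there are an open ball $V\ni u^*$ and constants $C_3,m_0\ge1$ such that, for all $m\ge m_0$:*

1. *$F^L$ is defined and injective on $V$, with $|\det(F^L)'|\ge2^{-L}$;*
2. *$Z=F^L(V)$ satisfies the hypotheses of Lemma 3.2 with $R_0=C_3m$ and $R=C_3m^L$.*

*Proof.* In this proof the constants may depend on $u^*$ and on the number of cycles considered, but not on $m$.

**Step 1: the choice of $u^*$.** The analytic functions $\theta_1$ and $\theta_3$ are nonconstant by Lemma 2.1. Preimages of countable sets under them are therefore null. With $\hat w_i=w_i/\sum_jw_j$, we have $\partial\theta_1/\partial u_i=\hat w_i(\theta_1-\lambda_i)$. As in [5], this gives
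$$\det S'=1-2\sum_i\hat w_i(\theta_1-\lambda_i)\Big(\frac1{\theta_1-\lambda_i}-\frac1{\theta_1}\Big)=-1.$$
So $S$ is a local diffeomorphism, and $F$ is defined on an open set of full measure that does not depend on $m$. On this set
$$\det F'=1+m\varphi,\qquad \varphi=\nabla\theta_3^T\big((S^2)'\big)^{-1}v'(\theta_3).$$
The entries of $(S^2)'$ are rational in $w$, so $\varphi$ is a quotient of real analytic functions on $\mathbb R^n$. By Lemma 2.2 with $m=2$ and $h$ large, $\varphi\not\equiv0$. Hence we may require $\varphi(u^*)\neq0$.

Write $F(u)=z+mv$, where $z=S^2(u)$ and $v=v(\theta_3(u))$ do not depend on $m$. Apply to $z+mv$ any finite, possibly empty, composition of maps $G_{\pi,\bar\pi}$, optionally followed by one map $S_\pi$. The difference of two distinct coordinates of the result has the form
$$\xi(m)^T(z+mv)+\zeta(m),\tag{3.10}$$
where $\xi$ is a vector of polynomials and $\zeta$ is a polynomial. All these maps are invertible at $m=0$, so $\xi(0)\ne0$.

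Let $\xi_sm^s$ be the leading term of $\xi$. The coefficient of $m^{s+1}$ in (3.10) is
$$\xi_s^Tv(\theta_3(u))+\zeta_{s+1},\tag{3.11}$$
and the higher coefficients do not depend on $u$. The function $\theta\mapsto\xi_s^Tv(\theta)$ has derivative
$$-2\sum_i\xi_{s,i}\Big(\frac1{\theta-\lambda_i}-\frac1\theta\Big),$$
which is a nonzero rational function. Hence (3.11) vanishes for only finitely many values of $\theta_3(u)$. There are countably many expressions (3.10), so we may also require that none of the numbers (3.11) vanishes at $u^*$.

**Step 2: separation and injectivity.** Fix an integer $J\ge n$, and consider the finitely many expressions (3.10) that involve at most $J$ maps $G_{\pi,\bar\pi}$. Near $u^*$, each is a polynomial in $m$ of fixed positive degree, with continuous coefficients and nonzero leading coefficient. So there are a ball $V\ni u^*$ and $c>0$ such that each has constant sign and modulus at least $2cm$, for all $u\in V$ and all large $m$.

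Define $\tilde u^1=F(u)$ and $\tilde u^{k+1}=G_{\pi_k,\bar\pi_k}(\tilde u^k)$, where $\pi_k$ and $\bar\pi_k$ are the orders of $\tilde u^k$ and $S_{\pi_k}(\tilde u^k)$. For $k\le J$, these orders do not depend on $u\in V$ or on large $m$. By (2.4) and induction,
$$u^k=\tilde u^k+O(m^ke^{-cm}),\qquad u^k\in W(\pi_k,\bar\pi_k,cm)\qquad(1\le k\le J).\tag{3.12}$$

The determinant of $G'_{\pi_k,\bar\pi_k}$ is a nonzero integer polynomial in $m$. For large $m$ its modulus is at least $1$, and the inverse matrix is $O(m^n)$. The error in (2.4) is exponentially small in $m$. Hence $F$ is injective on each convex set in (3.12), with $|\det F'|\ge1/2$.

It remains to treat the first cycle. Since $\varphi(u^*)\neq0$, we have $|\det F'|\ge1$ on a small ball $V$ for large $m$. Use $z=S^2(u)$ as a local coordinate and write $\theta_3(u)=\mu(z)$. Suppose $z+mv(\mu(z))=\tilde z+mv(\mu(\tilde z))$. Then
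$$z-\tilde z=-m\big(\mu(z)-\mu(\tilde z)\big)X,\qquad \mu(z)-\mu(\tilde z)=Y^T(z-\tilde z),$$
where $X$ and $Y$ are averages of $v'$ and $\nabla\mu$ along segments. Consequently
$$\big(\mu(z)-\mu(\tilde z)\big)(1+mY^TX)=0.$$
If $V$ is small, then $|Y^TX|\ge|\varphi(u^*)|/2$. For large $m$ it follows that $\mu(z)=\mu(\tilde z)$, and so $z=\tilde z$. This proves assertion 1 for every $L\le J$.

**Step 3: entry into $U_h^+$.** Take $V$ inside a fixed ball around $u^*$ on which $|F(u)|=O(m)$. Call an index *unused at time $k$* if it is not the target at any of $u^1,\dots,u^{k-1}$. The indices $1$ and $2$ are always unused.

We claim that there are constants $A_k$, depending only on $u^*$, $k$ and the spectrum, such that for $1\le k\le J$ and large $m$,
$$u^k_i\ge-A_km\ \text{ for all }i,\qquad u_i^k\le A_km\ \text{ for unused }i.\tag{3.13}$$
The lower bound follows from $v_i\ge-C$. For the upper bound, apply Lemma 2.1 inductively. A Cauchy step increases each coordinate by at most
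$$2(u_{\pi(2)}-u_{\pi(1)})+C\le2\big(\max(u_1,u_2)-\min_iu_i\big)+C,$$
and the short steps change every coordinate other than the target by at most $Cm$. This proves (3.13).

By (2.3) and (3.12), the target coordinate increases by at least $2cm^2-O(m)$. It then stays above $cm^2$ up to time $J$. As long as some index $i\ge3$ is unused, the three smallest coordinates therefore all have unused indices, and the next target is a new one. After $n-2$ such cycles, all of $3,\dots,n$ have been used. Thus
$$\ell(u^k)\ge cm^2\quad\text{and}\quad u^k\in U_{cm}\qquad(n-1\le k\le J).$$

From time $n-1$ on, (2.7) shows that $a$ grows by at least $m\gamma_n$ per cycle. Also $a(u^{n-1})\ge-2A_{n-1}m$. Hence $a(u^k)>0$ for $L\le k\le J$, where
$$L=n+\lceil2A_{n-1}/\gamma_n\rceil .$$
This number does not depend on $J$, so we can take $J=L+K$. For large $m$ we have $cm\ge h_K$, and so $u^{L+l}\in U^+_{h_l}$ for $0\le l\le K$. Finally, (3.13) bounds $u^L_1$ and $u^L_2$ by $O(m)$, and (2.4) gives $|u^L|=O(m^L)$. This proves assertion 2. $\square$

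**Theorem 3.2.** *Let $\mathbf H$ have $n\ge4$ distinct eigenvalues. For almost every $\mathbf x_0\in\mathbb R^N$ there is an integer $T_0$ such that, for every $T\ge T_0$, the NY run from $\mathbf x_0$ with cycle length $T$ is Gaussian. In particular, (1.2) holds.*

*Proof.* Take $u^*$ and $L$ from Lemma 3.3. Choose $K=D(LD+7)$, and let $V$ be the corresponding ball. Apply Lemma 3.2 to $F^L(V)$, and pull the exceptional set back to $V$. For each large $m$, the run from $u\in V$ is then Gaussian outside a set of volume at most
$$2^LCn^Km^2(C_3m)^3(C_3m^L)^D\sum_{k\ge K}(k+1)^{n+1}\rho^k.$$
Since $\rho=O(m^{-1/D})$, this is at most a constant times $m^{5+LD-K/D}=m^{-2}$, with a constant independent of $m$.

These volumes are summable over $m$. By the Borel–Cantelli lemma, almost every $u\in V$ gives a Gaussian run for all but finitely many $m$. The balls $V$ cover a set of full measure, and by Lindelöf's theorem so do countably many of them. $\square$

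## 4. Comparison and Limitations

### 4.1. Algorithm comparison

For $\lambda_i=i$, the product in (1.2) telescopes, and a Gaussian run satisfies
$$\|\mathbf g_{kT}\|=(n-1)^{-\left(\frac{T-2}{n-2}+o(1)\right)k^2}.$$
The value $T=7$ used in [10] falls under Theorem 3.1 for $4\le n\le11$. The factor $(T-2)/T^2$ in (1.2) decreases for $T\ge4$. Among Gaussian runs with $T\ge4$, shorter cycles are therefore faster per iteration.

By [5, Theorem 2.1], if $2T>n$, then for almost every $\mathbf x_0$ there are $c>0$ and $r>1$ such that CSD with cycle length $T$ satisfies $\|\mathbf g_k\|\le\exp(-cr^k)$ for all large $k$. Combining this with Theorem 3.2, and taking the union of the null sets over $T$, gives the following comparison.

**Corollary 4.1.** *Let $n\ge4$. For almost every $\mathbf x_0$ and all sufficiently large $T$, the NY and CSD runs from $\mathbf x_0$ with cycle length $T$ satisfy*
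$$\lim_{k\to\infty}\frac{\log\|\mathbf g_k^{NY}\|}{\log\|\mathbf g_k^{CSD}\|}=0.$$

Thus NY needs $(1+o(1))\,T\sqrt{\log(1/\epsilon)/(m\gamma)}$ iterations to reach $\|\mathbf g_k\|\le\epsilon$, while CSD needs at most a constant multiple of $\log\log(1/\epsilon)$. This concerns the limit $\epsilon\to0$ in exact arithmetic, and it does not conflict with the experiments of [10] at fixed accuracy.

### 4.2. Short cycles and exceptional points

The threshold in Theorem 3.1 is needed for the mechanism above, except possibly when $2T=n+2$.

**Proposition 4.1.** *If $2T<n+2$, no run stays in $U^+_{h_0}$ forever.*

*Proof.* Suppose one does. As in the proof of (3.6), $q(u^k)$ grows at most linearly in $k$. Since $D>M$, identity (3.7) gives $\ell(u^k)\le q(u^k)/(D-M)$. But $\ell(u^k)\ge u_1^k$, and $u_1^k$ grows quadratically by (2.5) and (2.7). $\square$

Superlinear convergence also fails for some nonterminating runs. Examples of this kind for CSD are given in [7].

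**Proposition 4.2.** *Let $n=4$ and let $T$ be sufficiently large. There are an initial point and $\varrho\in(0,1)$ such that $\|\mathbf g_{kT}\|=\varrho^k\|\mathbf g_0\|\neq0$ for all $k$.*

*Proof.* Put $a_i=u_{i+1}-u_i$ for $i=1,2,3$. The vector $F(u)-u$ depends only on these differences. Define
$$\mu=\frac{\Delta_{123}^2\lambda_3+e^{-a_3}\Delta_{124}^2\lambda_4}{\Delta_{123}^2+e^{-a_3}\Delta_{124}^2},\qquad \delta_i=v_{i+1}(\mu)-v_i(\mu).$$
Since $\lambda_3<\mu<\lambda_4$, we have $\delta_1,\delta_2>0$. Fix $\Lambda$ so large that $\delta_3>0$ at $a_3=-\Lambda$ and $\delta_3<0$ at $a_3=\Lambda$. Use the coordinates
$$z_1=a_1-a_2-m\delta_1/2,\qquad z_2=a_2-m\delta_2/2,\qquad a_3,$$
on the box $|z_1|,|z_2|\le\sqrt m$, $|a_3|\le\Lambda$.

For large $m$, both $a_2$ and $a_1-a_2$ are at least $cm$ on this box, for some $c>0$. By (2.1), $\theta_3(u)=\mu+O(e^{-cm})$. Also, $\theta_1(u)-\lambda_1$ and $\theta_1(S(u))-\lambda_2$ are comparable to $e^{-a_1}$ and $e^{-a_2}$, respectively. Hence
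$$F(u)-u=mv(\mu)+2a_1\mathbf e_1+2a_2\mathbf e_2+O(1).$$
The increments of $a_1,a_2,a_3$ are therefore $-2z_1+O(1)$, $-2z_2+O(1)$ and $m\delta_3+O(1)$.

Each increment has opposite signs on the corresponding pair of faces of the box. By the Poincaré–Miranda theorem, all three vanish at some point. Starting there, every cycle multiplies all four norms $\|\mathbf P_i\mathbf g\|$ by the same factor $\varrho>0$. Every step shrinks the first of them, so $\varrho<1$. $\square$

## 5. Conclusion

With four or more distinct eigenvalues, the finite termination of the NY method gives way to the exact superlinear law (1.2). The law is proved for almost every initial point when the cycle is long enough, and on a set of positive measure whenever $2T>n+2$. On these runs the NY stepsize keeps reducing components that are already negligible, and it speeds up convergence by unbalancing the zigzag of the two smallest eigenvalues.

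The threshold $T_0$ in Theorem 3.2 depends on the initial point and is not explicit. It remains open whether almost every run is Gaussian for a fixed $T$ with $2T>n+2$, and what the typical rate is when $2T\le n+2$.

## Appendix. Proof of Lemma 3.1(3)

The proof follows the bounded distortion method of Rényi [8]. By (3.1), $p$ extends to a probability measure $\mathbb P$ on infinite words. Each letter has conditional probability at least $1/(MD)$.

The matrices $B_j$ are nonnegative. For finite words $\omega$ and $\bar\omega$, part 1 of the lemma therefore gives, componentwise,
$$M^{-1}|c_\omega|\,c_{\bar\omega}\le c_{\omega\bar\omega}\le|c_\omega|\,c_{\bar\omega}.$$
With $Q=M^D$, it follows that
$$Q^{-1}p(\omega)p(\bar\omega)\le p(\omega\bar\omega)\le Q\,p(\omega)p(\bar\omega).\tag{A.1}$$
So, given any finite past, the law of the remaining letters lies between $Q^{-1}\mathbb P$ and $Q\mathbb P$.

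Let $\nu$ be the product of the uniform measure on arrangements with $\mathbb P$, and let
$$\Theta(\sigma,j_0j_1\cdots)=(\sigma j_0,\ j_1j_2\cdots).$$
Each word permutes the arrangements. By (A.1), the image of $\nu$ under $\Theta^k$ thus has a density with respect to $\nu$ between $Q^{-1}$ and $Q$. A weak-$*$ cluster point in $L^\infty(\nu)$ of the Cesàro averages of these densities defines a $\Theta$-invariant probability $\bar\nu$ equivalent to $\nu$. Relabelling $3,\dots,n$ commutes with $\Theta$ and preserves $\nu$, so it preserves $\bar\nu$. Hence $\bar\nu\{\sigma(0)=i\}=1/(n-2)$ for every $i\ge3$.

To see that $\bar\nu$ is ergodic, let $Y=\Theta^{-1}Y$ with $\nu(Y)>0$. For some arrangement $\sigma_*$, the section of $Y$ over $\sigma_*$ has probability $\eta>0$. The transpositions $(0\ j)$ generate the symmetric group. So every arrangement is taken to $\sigma_*$ by a word of length at most some fixed $L_1$. By (A.1), the conditional probability of $Y$, given the initial arrangement and any finite past, is at least $(MD)^{-L_1}\eta/Q$. Lévy's zero–one law now gives $\nu(Y)=1$.

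Fix $i\ge3$ and put
$$X_k=\sum_{l<k}\Big(\mathbf 1\{(\sigma j_0\cdots j_{l-1})(0)=i\}-\frac1{n-2}\Big).$$
By the ergodic theorem and bounded convergence, $\mathbb E|X_k|=o(k)$ for each initial arrangement. Choose $L_2$ such that $Q\,\mathbb E|X_{L_2}|\le\varepsilon L_2/2$ for all of them.

Split $X_k$ into blocks of length $L_2$ and a bounded remainder. Each block sum has modulus at most $L_2$. By (A.1), its conditional expectation given the earlier letters has modulus at most $\varepsilon L_2/2$. The Azuma–Hoeffding inequality shows that $\mathbb P(|X_k|>\varepsilon k)$ decays exponentially. A union bound over $\sigma$ and $i$ completes the proof. $\square$
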